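# Attracting saddles and step-size thresholds for the subgradient method in rank-one robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Lai and Li proved that if $u$ has no zero entries, then the subgradient method with small step sizes of order $1/k$ minimizes $\|xx^\top-uu^\top\|_1$ from almost every point of a given bounded set. We show that this fails for the usual two-factor objective $\|xy^\top-uu^\top\|_1$, although it has no spurious local minima either. For every such $u\in\mathbb R^n$ with $n\ge3$, small step sizes of order $1/k$ send an open set of initial points to saddle points. If the data matrix is a square rank-one matrix with entries $\pm1$ and the factors are drawn independently from one large sphere, the failure probability approaches $1/2$. Larger steps remove the failure. For every rank-one matrix without zero entries, the step sizes $\alpha/(k+k_0)$ with $\alpha>1$ and $k_0$ large give convergence to a global minimum from almost every initial point. For $n\times n$ rank-one matrices with entries $\pm1$ and $n\ge15$, the transition occurs exactly at $\alpha=n/(4(n-1))$.

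## 1 Introduction

Robust principal component analysis (robust PCA) fits a low-rank matrix to data in the entrywise $\ell_1$ norm. In its simplest factorized instance, the data matrix is $M=uv^\top$ with $u\in\mathbb R^m$ and $v\in\mathbb R^n$, and one minimizes
$$f(x,y):=\|xy^\top-M\|_1 .\tag{1.1}$$
Throughout, $m,n\ge2$ and **$u$ and $v$ have no zero entries**. Every local minimum of $f$ is then global [JL22]. Writing $z=(x,y)$, we study *subgradient sequences*, that is, solutions of
$$z_{k+1}\in z_k-\alpha_k\,\partial f(z_k),\qquad k\in\mathbb N,$$
where $\partial f$ is the Clarke subdifferential and $\alpha_k>0$. A critical point is *spurious* if it is not a global minimum. Two examples show what is at stake.

**Example 1.1 (One factor).** Take $v=u$ and minimize $\frac12\|xx^\top-uu^\top\|_1$ over $x$ alone. Cai, Lai and Li [CLL26, Theorem 3.1] show that for small nonsummable step sizes, only a null set of initial points can lead to a spurious critical point. Their general convergence theorem, which also covers (1.1), applies to $\alpha_k=\alpha/(k+1)$ with $\alpha$ small. The two results together give convergence to $\pm u$ from almost every point of a given bounded set [CLL26, Corollary 3.3], as Guan and So [GS24] had conjectured.

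**Example 1.2 (Two factors).** Let $M$ be the $3\times3$ all-ones matrix. On the curve $x=(p,-1/p,-1/p)$, $y=-x$, the objective (1.1) equals $5+p^2+4/p^2$. For $p>\sqrt2$ this curve carries a continuous-time subgradient trajectory, with $\dot p=-p(p^4-4)/(p^4+2)$; see Lemma 4.3. The trajectory converges to a critical point with value $9$. That point is a saddle, since adding a small $t>0$ to both $x_2$ and $y_1$ gives the value $9-t^2$.

In smooth optimization, the initial points attracted to such a saddle would form a null set [LPP+19]. We are led to ask:

> Does the guarantee of Example 1.1 hold for (1.1), and if it does not, which step sizes restore it?

Earlier work settles convergence without identifying the limit. Subgradient trajectories of (1.1) are bounded [JLi23]. Bounded subgradient sequences converge when the step sizes decrease and are of order $1/k$ [LS25] (see also [CS26]), and [CLL26] supplies boundedness when these step sizes are small. The avoidance theorems of [BHS24, DDJ25] add noise to the iteration and assume an active manifold at the saddle. Such a manifold can be absent already in Example 1.1 [GS24].

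In the negative direction, [Li26] and [LH26] recently constructed functions on which perturbed subgradient iterates converge to a nonminimizing critical point. Those functions are designed for the purpose and are not subdifferentially regular, whereas (1.1) is weakly convex and hence regular. Our mechanism is closer to Pemantle's touchpoints [Pem91]. These are equilibria of one-dimensional urn processes that attract from one side only, and they are limits with positive probability when the attraction is weak enough.

We prove two results that bound each other. The first is a counterexample for every $v=u\in\mathbb R^n$ with $n\ge3$. Under the step sizes of [CLL26], an open set of initial points converges to spurious critical points (Theorem 2.4). Part of the basin is explicit. For square $\pm1$ matrices it contains about half of all large initializations with $\|x\|=\|y\|$ (Corollary 2.5).

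The second is an avoidance theorem for all $u$ and $v$. It applies to vanishing step sizes below $1/\sqrt{mn}$ with $\liminf k\alpha_k>1$ (Theorem 3.1). For $n\times n$ matrices with entries $\pm1$ and $n\ge15$, the constants in the two results meet at $n/(4(n-1))$ (Corollary 3.4). We do not settle the critical constant itself, nor whether small step sizes can fail for a generic pair $(u,v)$.

### 1.1 Notations

The Euclidean norm is $\|\cdot\|$, the entrywise $\ell_1$ norm is $\|\cdot\|_1$, and $\mathbf 1$ is the all-ones vector. We set $\operatorname{sgn}(t)=t/|t|$ for $t\neq0$. The set-valued map $\operatorname{sign}$ agrees with $\operatorname{sgn}$ away from $0$, has $\operatorname{sign}(0)=[-1,1]$, and acts entrywise. The indices $i,j$ label coordinates, while $k,l\in\mathbb N=\{0,1,\dots\}$ label iterations. We put $t_k:=\sum_{l<k}\alpha_l$. Under $\mathbb P_R$, the vectors $x$ and $y$ are independent and uniform on the spheres of radius $R$ centered at the origin. Finally,
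$$\alpha^\star:=\frac{n}{4(n-1)} .$$

## 2 From peaked initializations to spurious critical points

Clarke's chain rule gives
$$\partial f(x,y)=\{(\Lambda y,\Lambda^\top x):\ \Lambda\in\operatorname{sign}(xy^\top-M)\}.\tag{2.1}$$
A point $z$ is *critical* if $0\in\partial f(z)$. Josz and Lai determined all such points.

**Lemma 2.1** ([JL22, Lemma 2 and Proposition 1]). *The critical points of $f$ are the solutions of $xy^\top=M$ and the points of*
$$A:=\Big\{(x,y):\ \langle\operatorname{sgn}(u),x\rangle=\langle\operatorname{sgn}(v),y\rangle=0,\ \ \frac{x_iy_j}{u_iv_j}\le1\ \text{ for all } i,j\Big\}.$$
*No point of $A$ is a local minimum.*

A *subgradient trajectory* is a locally absolutely continuous curve $z:[0,\infty)\to\mathbb R^{m+n}$ with $\dot z\in-\partial f(z)$ almost everywhere. A trajectory starts from every point, and all trajectories are bounded [JLi23]. They satisfy $\frac{d}{dt}f(z)=-\|\dot z\|^2$ almost everywhere [DDKL20, Lemma 5.2]. By (2.1), they also conserve $\|x\|^2-\|y\|^2$, which is the balancing property of [DHL18, JLi23].

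The counterexample applies to the following data. They include all symmetric rank-one matrices without zero entries and all square rank-one $\pm1$ matrices, of size at least three.

**Assumption 2.2.** $m=n\ge3$ and $|u_i|=|v_i|$ for all $i$.

**Definition 2.3.** A point $(x,y)$ is *$(i,j)$-peaked* if
$$\|x\|=\|y\|,\qquad |x_i|\ge\max_{i'\ne i}|x_{i'}|+15\|u\|_1,\qquad |y_j|\ge\max_{j'\ne j}|y_{j'}|+15\|u\|_1 .$$

We consider step sizes, not necessarily monotone, such that
$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad \alpha_k\le\min\Big\{\bar\alpha,\frac{\alpha}{k+1}\Big\}\quad\text{for all }k.\tag{2.2}$$
The admissible range of $\alpha$ depends on
$$\beta_i:=\frac{\sum_{i'\ne i}u_{i'}^2}{\big(\sum_{i'\ne i}|u_{i'}|\big)^2}\in\Big[\frac1{n-1},1\Big).$$
The main result of this section says that, near a peaked point, one sign decides the outcome.

**Theorem 2.4.** *Let Assumption 2.2 hold, let $|u_i|=|v_j|$, and let $0<\alpha<(1+\beta_i)/4$. For every compact set $Z_0$ of $(i,j)$-peaked points, there exist an open set $O\supset Z_0$ and $\bar\alpha>0$ with the following property. A subgradient sequence with step sizes satisfying (2.2) and initial point $(x,y)\in O$ converges to a spurious critical point if and only if $x_iy_ju_iv_j<0$.*

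Section 4.1 contains the proof. One can always take $i=j$, and $(1+\beta_i)/4\ge\alpha^\star>1/4$. The theorem therefore covers $\alpha_k=\alpha_0/(k+1)$ for all small $\alpha_0$, with an open set of failures that does not depend on $\alpha_0$. Thus the analogues of [CLL26, Theorem 3.1 and Corollary 3.3] for (1.1) are false for every $v=u$ with $n\ge3$. Any initialization with a positive density fails with positive probability. For initializations on large spheres, we can estimate the probability.

**Corollary 2.5.** *There is an absolute constant $C_0$ such that the following holds under Assumption 2.2. Let*
$$\pi_M:=\frac{\#\{(i,j):|u_i|=|v_j|\}}{n^2}\ge\frac1n,$$
*and let $0<\alpha<\alpha^\star$, $\epsilon\in(0,1)$ and $R\ge C_0\epsilon^{-1}\|u\|_1\sqrt{n\log n}$. There exist $\bar\alpha>0$ and open sets $O_-,O_+$, each of $\mathbb P_R$-probability at least $(1-\epsilon)\pi_M/2$, such that for step sizes satisfying (2.2), every subgradient sequence starting in $O_-$ converges to a spurious critical point, and none starting in $O_+$ does.*

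See Appendix A.1 for the proof. If $u,v\in\{\pm1\}^n$, then $\pi_M=1$, so the failure probability is within $\epsilon/2$ of $1/2$.

## 3 Avoidance of spurious critical points with larger step sizes

In the proof of Theorem 2.4, the iterates approach a saddle at an exponential rate in the time $t_k$. They remain trapped because the step sizes shrink faster still. Slower decay excludes convergence to any spurious critical point, and Assumption 2.2 is no longer needed.

**Theorem 3.1.** *Set $\alpha^\sharp:=\alpha^\star$ if $m=n\ge15$ and $u,v\in\{\pm1\}^n$, and $\alpha^\sharp:=1$ otherwise. Suppose that*
$$0<\alpha_k<1/\sqrt{mn},\qquad \alpha_k\to0,\qquad \liminf_{k\to\infty}k\alpha_k>\alpha^\sharp .$$
*Then there is a set $J$, null for Lebesgue measure and for every $\mathbb P_R$, such that no subgradient sequence with these step sizes and $z_0\notin J$ converges to a spurious critical point.*

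The proof is in Section 4.2. The theorem includes small multiples of $(k+1)^{-p}$ for every $p\in(0,1)$. The general constant $1$ cannot be lowered below $1/2$: for $u=v=(1,1,\delta)$, the bound $(1+\beta_1)/4$ in Theorem 2.4 tends to $1/2$ as $\delta\to0$.

To deduce convergence to a global minimum, we need bounded iterates. Since $k\alpha_k$ is no longer small, [CLL26, Theorem 2.8] does not apply. We use the following elementary bound, proved in Appendix A.2.

**Lemma 3.2.** *If $\alpha_k\le1$ for all $k$, then every subgradient sequence satisfies*
$$\|z_k\|^2\le\big(\|z_0\|^2+12\|M\|_1\big)\exp\Big(mn\sum_{l<k}\alpha_l^2\Big).$$

For a locally Lipschitz semialgebraic function, a bounded subgradient sequence converges to a critical point if the step sizes decrease and $(k+1)\alpha_k$ stays between two positive constants [LS25, Corollary 1.2]. Hence every subgradient sequence of $f$ with $\alpha_k=\alpha/(k+k_0)\le1$ converges to a critical point. Theorem 3.1 then identifies the limit.

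**Corollary 3.3.** *Let $\alpha_k=\alpha/(k+k_0)$ with $\alpha>1$ and $k_0>\alpha\sqrt{mn}$. For almost every $z_0\in\mathbb R^{m+n}$, every subgradient sequence starting at $z_0$ converges to a global minimum of $f$.*

For $\pm1$ matrices, the same convergence statement combines with Theorem 3.1 and Corollary 2.5 to give the exact threshold.

**Corollary 3.4.** *Let $u,v\in\{\pm1\}^n$ with $n\ge15$, and let $\alpha_k=\alpha/(k+k_0)$.*

1. *If $\alpha>\frac{n}{4(n-1)}$ and $k_0>\alpha n$, then the method converges to a global minimum from Lebesgue-almost every initial point, and $\mathbb P_R$-almost surely for every $R>0$.*
2. *If $\alpha<\frac{n}{4(n-1)}$, $\epsilon\in(0,1)$ and $R\ge C_0\epsilon^{-1}n\sqrt{n\log n}$, then for all large $k_0$ the method converges to a spurious critical point from an open set of $\mathbb P_R$-probability at least $(1-\epsilon)/2$. It converges to a global minimum from another such set.*

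## 4 Proofs of main results

Changing the sign of $x_i$ together with $u_i$, or of $y_j$ together with $v_j$, preserves all the statements above. We therefore assume that $u$ and $v$ are positive. Multiplying $u$, $v$ and $z$ by the same positive number preserves subgradient trajectories, and it preserves subgradient sequences with unchanged step sizes. We use this to normalize $u$ within individual proofs.

Define
$$a:=\langle\mathbf 1,x\rangle,\qquad b:=\langle\mathbf 1,y\rangle,\qquad Sz:=(b\mathbf 1,a\mathbf 1),\qquad c_{ij}(z):=x_iy_j-M_{ij}.$$
The linear map $S$ is symmetric, and $f=\|M\|_1-ab+2\sum_{i,j}\max\{c_{ij},0\}$. We have $A=\{a=b=0,\ c_{ij}\le0\ \forall i,j\}$, and $f=\|M\|_1$ on $A$. Formula (2.1) becomes
$$-\partial f(z)=\Big\{Sz-\sum_{i,j}\theta_{ij}\nabla c_{ij}(z):\ \theta_{ij}\in1+\operatorname{sign}(c_{ij}(z))\Big\}.\tag{4.1}$$
The matrices $\Lambda$ in (2.1) have operator norm at most $\lambda:=\sqrt{mn}$, and $f(z')\ge\langle\Lambda,x'y'^\top-M\rangle$ with equality at $z'=z$. So for all $g\in\partial f(z)$ and all $z'$,
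$$\|g\|\le\lambda\|z\|,\qquad f(z')\ge f(z)+\langle g,z'-z\rangle-\tfrac\lambda2\|z'-z\|^2.\tag{4.2}$$

### 4.1 Proof of Theorem 2.4

Here $v=u$ and $u_i=u_j$. Exchanging $y_i$ with $y_j$ leaves $f$ unchanged, so after relabeling we may take $i=j=1$. A tilde removes the first coordinate of a vector. Define
$$\Gamma(p):=\big((p,\,-u_1\tilde u/p),\ (-p,\ u_1\tilde u/p)\big),\qquad p^*:=\sqrt{u_1\|\tilde u\|_1}<4\|u\|_1 .$$
The proof uses four lemmas. The first is a standard comparison between sequences and trajectories, proved in Appendix A.3.

**Lemma 4.1.** *Suppose that a subgradient trajectory $z(\cdot)$ meets an open set $U$. Then there is $\delta>0$ such that every subgradient sequence with $\|z_0-z(0)\|<\delta$ and nonsummable step sizes $\alpha_k\le\delta$ visits $U$.*

The second lemma shows that all trajectories from peaked points pass through one of four points.

**Lemma 4.2.** *Let $z(\cdot)$ be a subgradient trajectory starting at a $(1,1)$-peaked point. At some time $T$, the entries $x_1,y_1$ have their initial signs and*
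$$|x_1|=|y_1|=4\|u\|_1,\qquad \tilde x=u_1\tilde u/y_1,\qquad \tilde y=u_1\tilde u/x_1 .$$

*Proof.* Normalize $\|u\|_1=1$ and write $p=|x_1|$, $q=|y_1|$. Recall that $\|x\|=\|y\|$ at all times. Differential inequalities below hold almost everywhere.

If $x_i\ne0$, then $\frac d{dt}|x_i|=-\sum_j\operatorname{sgn}(x_i)\Lambda_{ij}y_j$. The $j$th term equals $-|y_j|$ unless $|y_j|\le u_iu_j/|x_i|$. Therefore
$$-\|y\|_1\le\frac d{dt}|x_i|\le-\|y\|_1+\frac{2u_i}{|x_i|},\tag{4.3}$$
and the same holds with $x$ and $y$ exchanged. While $\min\{p,q\}\ge4$, both $p$ and $q$ decrease at rate at least $7/2$. So there is a first time $T$ with $\min\{p,q\}=4$. We work on $[0,T]$.

Let $\psi(s):=\int_0^s(1+\min\{1,4/\sigma^2\})\,d\sigma\le s+4$. Suppose that $i\ge2$ and $|x_i|>u_i$. Since $\|y\|_1\ge\|x\|\ge\max\{4,|x_i|\}$, the number $\omega:=2u_i/(|x_i|\|y\|_1)$ is at most $\min\{1/2,2/x_i^2\}$. By (4.3),
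$$\frac d{dt}\psi(|x_i|)\le-(1+2\omega)(1-\omega)\|y\|_1\le-\|y\|_1\le\dot p .$$
In particular, $|x_i|$ decreases whenever it exceeds $u_i$. So if $|x_i(t)|>u_i$, the same is true on all of $[0,t]$, and
$$p(t)>p(t)-\psi(|x_i(t)|)\ge p(0)-\psi(|x_i(0)|)\ge11 .$$
Consequently, $p\le11$ implies $\|\tilde x\|_1\le1$, and then $q\le\|x\|\le p+1$. The symmetric statement holds when $q\le11$.

Let $T_1<T$ be the time at which $\min\{p,q\}=10$. On $[T_1,T]$, the previous paragraph gives
$$\|\tilde x\|_1,\|\tilde y\|_1\le1,\qquad \|x\|_1,\|y\|_1\le\min\{p,q\}+2 .$$
The lower bound in (4.3) then yields $T-T_1\ge\log(12/6)>1/2$.

For $i\ge2$, put $\xi_i:=x_i-u_1u_i/y_1$, so that $|\xi_i(T_1)|\le5/4$. When $\xi_i\ne0$ we have $\Lambda_{i1}=\operatorname{sgn}(\xi_iy_1)$. On $[T_1,T]$ this gives
$$\frac d{dt}|\xi_i|\le-q+\|\tilde y\|_1+\frac{\|x\|_1}{q^2}\le-4+1+\frac38<-\frac52 .$$
Hence $\xi_i(T)=0$, which is the formula for $\tilde x$. The formula for $\tilde y$ follows in the same way. Finally, $\|x(T)\|=\|y(T)\|$ now reads
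$$p^2-u_1^2\|\tilde u\|^2/p^2=q^2-u_1^2\|\tilde u\|^2/q^2,$$
which forces $p=q=4$. ∎

When the initial signs are opposite, Lemma 4.2 says that $z(T)=\pm\Gamma(4\|u\|_1)$. In the next two proofs we normalize $p^*=1$ and write $w=(w_2,\dots,w_n):=u_1\tilde u$. Then $\sum_jw_j=1$ and $\beta:=\beta_1=\|w\|^2$. Since $n\ge3$, we have $0<w_j<1$.

**Lemma 4.3.** *For every $p_0>p^*$, there is a subgradient trajectory $t\mapsto\Gamma(p(t))$ with $p(0)=p_0$ and $p(t)\downarrow p^*$.*

*Proof.* Let $E:=\{(1,j),(j,1):j\ge2\}$. Along $\Gamma$, the residuals indexed by $E$ vanish, all other residuals are negative, and $a=-b=p-1/p$. Set
$$\chi(p):=-\frac{p(p^4-1)}{p^4+\beta},\qquad \mu_{1j}=\mu_{j1}:=\Big(1-\frac1{p^2}\Big)\Big(1-\frac{(p^2+1)w_j}{p^4+\beta}\Big).\tag{4.4}$$
Substitution gives $-a+p\mu_{j1}=\chi w_j/p^2$ and $-a-\sum_j\mu_{1j}w_j/p=\chi$. These are the $x$-components of the identity
$$S\Gamma(p)-\sum_{e\in E}\mu_e\nabla c_e(\Gamma(p))=\chi(p)\Gamma'(p),\tag{4.5}$$
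and the $y$-components are their negatives. For $p\ge1$,
$$p^4+\beta-(p^2+1)w_j\ \ge\ p^2(p^2-w_j)-w_j+w_j^2\ \ge\ (1-w_j)^2>0 .\tag{4.6}$$
So $0<\mu_e<1$ for $p>1$, and (4.1) shows that $\chi(p)\Gamma'(p)\in-\partial f(\Gamma(p))$. It remains to solve $\dot p=\chi(p)$, whose solutions starting above $1$ decrease to $1$. ∎

The multipliers $\mu_e$ vanish as $p\downarrow p^*$, so the attraction toward the kinks weakens as the saddle gets closer. The last lemma shows that it is still strong enough to hold the iterates.

**Lemma 4.4.** *Let $0<\alpha<(1+\beta_1)/4$. There exist $\hat p\in(p^*,4\|u\|_1)$, an open neighborhood $U$ of $\Gamma(\hat p)$, and $\bar\alpha>0$ such that every subgradient sequence that satisfies (2.2) and visits $U$ converges to a point of $A$.*

*Proof.* Put $\gamma:=4/(1+\beta)<1/\alpha$ and $z^*:=\Gamma(1)$.

*Step 1: coordinates.* Near $z^*$, the residuals outside $E$ are negative. Let $c:=(c_e)_{e\in E}$, and let $N(z)$ be the matrix with columns $\nabla c_e(z)$, $e\in E$. These columns are independent, because each of $x_2,\dots,x_n,y_2,\dots,y_n$ occurs in exactly one $c_e$, with nonzero coefficient. Locally, $\{c=0\}$ is the surface $\mathcal M$ parametrized by
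$$\Phi(p,q):=\big((p,-w/q),\ (-q,w/p)\big).$$
As in [BHS24, DDJ25], we follow the projection of the iterates onto this surface. If $\Phi(p,q)$ is the point of $\mathcal M$ nearest to $z$, put
$$\tau(z):=\log(pq),\qquad\eta(z):=\log(p/q).$$
Then $(\tau,\eta,c)$ is a smooth chart centered at $z^*$, and its $\tau$-axis is $\Gamma$. On $\mathcal M$, the gradients $\nabla\tau$ and $\nabla\eta$ are tangent to $\mathcal M$. Hence $N^\top\nabla\tau$ and $N^\top\nabla\eta$ are $O(\|c\|)$.

Let $G:=N^\top N$ and $\mu(z):=G^{-1}N^\top Sz$. By (4.5), on $\Gamma$ this $\mu$ agrees with (4.4), and $\langle\nabla\tau,Sz\rangle=2\chi(p)/p$ with $\tau=2\log p$. On $\mathcal M$ we have $a=p-1/q$ and $b=1/p-q$, so $Sz$ vanishes on the whole curve $\{\tau=0,\ c=0\}$. With $\varrho:=|\tau|(|\tau|+|\eta|)+\|c\|$, Taylor expansion gives
$$Sz=O(|\tau|+\|c\|),\qquad \langle\nabla\tau,Sz\rangle=-\gamma\tau+O(\varrho),\qquad \mu=\tau\bar\mu+O(\varrho).\tag{4.7}$$
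Here $\bar\mu_{1j}=\bar\mu_{j1}=1-2w_j/(1+\beta)$, which is positive by (4.6).

*Step 2: one iteration.* For small $\epsilon>0$, define
$$h:=c+\epsilon^2\tau\mathbf 1,\qquad W:=h^\top G^{-1}h,\qquad \mathcal C:=\{0<\tau<\epsilon,\ |\eta|<\epsilon,\ W<\epsilon^2\tau^2\}.$$
The shift in $h$ will absorb the second-order error of steps with $\theta\ne0$. All constants in this step are independent of $\epsilon$.

Suppose that $z=z_k\in\mathcal C$ and $\alpha_k\le\epsilon^3\tau$. Write $z_{k+1}=z+\alpha_kd$ with $d=Sz-N\theta$ as in (4.1), and mark values at $z_{k+1}$ with a plus sign. In $\mathcal C$, both $h$ and $c$ are $O(\epsilon\tau)$. By (4.7),
$$\mu=\tau(\bar\mu+O(\epsilon)),\qquad \langle\nabla\tau,d\rangle=-\tau(\gamma+O(\epsilon)),\qquad \langle\nabla\eta,d\rangle=O(\tau).$$
The second-order Taylor remainders of $\tau$, $\eta$ and $W$ over this iteration are
$$O(\alpha_k^2\|d\|^2)=\alpha_k\,O\big(\epsilon^3\tau(\tau^2+\|\theta\|_1)\big).\tag{4.8}$$
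Since $\gamma<1/\alpha$, there is a constant $L\ge1$ such that, for small $\epsilon$,
$$\exp(-\alpha_k/\alpha)\,\tau\le\tau^+\le(1-\gamma\alpha_k/2)\,\tau,\qquad |\eta^+-\eta|\le L(\tau-\tau^+).\tag{4.9}$$

We turn to $W$. Recall that $\theta_e=2$ if $c_e>0$ and $\theta_e=0$ if $c_e<0$. Since $\bar\mu>0$, it follows that $c^\top(\mu-\theta)\le-\kappa_0\tau\|c\|_1$ for a constant $\kappa_0>0$. Using $N^\top d=G(\mu-\theta)$, we obtain a constant $\kappa>0$ such that
$$\langle\nabla W,d\rangle=2h^\top(\mu-\theta)+O(\epsilon^2\tau^2)\le-\kappa\tau\sqrt W-2\epsilon^2\tau\|\theta\|_1+O(\epsilon^2\tau^2).$$
The first error term collects the derivatives of $G^{-1}$ and of the shift. For small $\epsilon$, the negative multiple of $\|\theta\|_1$ dominates its counterpart in (4.8). Hence, for a constant $C$,
$$W^+\le W-\kappa\alpha_k\tau\sqrt W+C\alpha_k\epsilon^2\tau^2 .$$

Take $\epsilon$ so small that $\kappa/(2\epsilon)-C\ge2/\alpha$. If $W\ge\epsilon^2\tau^2/4$, then (4.9) gives
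$$W^+<\epsilon^2\tau^2(1-2\alpha_k/\alpha)\le\epsilon^2(\tau^+)^2.$$
If $W<\epsilon^2\tau^2/4$, then $W^+\le\epsilon^2\tau^2/2<\epsilon^2(\tau^+)^2$ for small $\epsilon$, because $\alpha_k\le\epsilon^4$. We now fix $\epsilon$. By (4.9), $|\eta|+L\tau$ does not increase. Therefore an iteration with $\alpha_k\le\epsilon^3\tau(z_k)$ cannot leave the open set
$$\mathcal T:=\mathcal C\cap\{|\eta|+L\tau<\epsilon\}.$$

*Step 3: all iterations.* On $\Gamma$ we have $W=O(\epsilon^4\tau^2)$. Thus $\mathcal T$ contains $\Gamma(\hat p)$ for some $\hat p>1$ close to $1$. Let $\tau_0:=\log\hat p$ and $U:=\mathcal T\cap\{\tau>\tau_0\}$, so that $\Gamma(\hat p)\in U$. Choose $\bar\alpha\le\min\{\alpha,\epsilon^3\tau_0/8\}$.

Let $K:=\lceil\alpha/\bar\alpha\rceil$. By (2.2), $t_k\le2\alpha$ for $k\le K$, and $t_k\le2\alpha+\alpha\log(k/K)$ for $k>K$. In both cases,
$$\alpha_k\le8\bar\alpha\exp(-t_k/\alpha)\le\epsilon^3\tau_0\exp(-t_k/\alpha).\tag{4.10}$$
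Suppose that $z_l\in U$. Step 2 and (4.10) show by induction that $z_k\in\mathcal T$ and $\tau(z_k)\ge\tau_0\exp(-t_k/\alpha)$ for all $k\ge l$. By (4.9) and nonsummability, $\tau(z_k)\to0$ and $\eta(z_k)$ converges. Also $c(z_k)\to0$, since $W<\epsilon^2\tau^2$. So $z_k$ converges to a point of $\{\tau=0,\ c=0\}\subset A$. ∎

*Proof of Theorem 2.4.* By compactness, it suffices to find a neighborhood and a bound $\bar\alpha$ for one peaked point $\bar z=(\bar x,\bar y)$. We take the neighborhood small enough that $x_1y_1$ has constant sign on it. Since $f(-z)=f(z)$, we may assume $\bar x_1>0$.

*Case 1: $\bar y_1<0$.* By Lemma 4.2, a trajectory from $\bar z$ reaches $\Gamma(4\|u\|_1)$. By Lemma 4.3, it can be continued through $\Gamma(\hat p)$. Lemmas 4.1 and 4.4 then give convergence to a point of $A$.

*Case 2: $\bar y_1>0$.* By Lemma 4.2, a trajectory from $\bar z$ enters the open positive orthant. The trajectory is bounded, so an entry below some fixed positive level has only negative residuals in its row or column. By (4.1), the derivative of that entry is then $a$ or $b$, which is positive in the orthant. All entries therefore stay above a positive constant.

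Since $\int_0^\infty\|\dot z\|^2\,dt<\infty$ and $\partial f$ has a closed graph, the trajectory has a critical accumulation point. This point has positive entries, so it lies outside $A$ and is a global minimum. By Lemma 4.1, sequences starting near $\bar z$ with small $\bar\alpha$ visit $\{f<\|M\|_1/2\}$.

To exclude a return to $A$, we use the Moreau envelope as in [DD19]. The function
$$\varphi(z):=\min_{z'}\Big\{f(z')+\frac\lambda2\|z'-z\|^2\Big\}$$
is continuous and at most $f$. By (4.2), it equals $f$ at critical points, so $\varphi=\|M\|_1$ on $A$. If $z'$ attains the minimum and $g\in\partial f(z)$, then (4.2) gives $\langle g,z'-z\rangle\le\varphi(z)-f(z)\le0$. Using the minimizer for $z_k$ as a competitor for $z_{k+1}$, we get
$$\varphi(z_{k+1})\le\varphi(z_k)+\tfrac12\lambda^3\alpha_k^2\|z_k\|^2 .$$
Under (2.2), $\sum_k\alpha_k^2$ tends to $0$ uniformly as $\bar\alpha\to0$, and Lemma 3.2 bounds $\|z_k\|$ uniformly. For small $\bar\alpha$, we conclude that $\varphi(z_k)\le\frac34\|M\|_1$ for all large $k$. The sequence therefore cannot converge to a point of $A$. ∎

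### 4.2 Proof of Theorem 3.1

The constant $\alpha^\sharp$ comes from the following inequality.

**Lemma 4.5.** *Let $(x,y)\in A$, and let $\Theta\ge0$ be a matrix supported on $\{(i,j):x_iy_j=M_{ij}\}$. For all $s,s'\in\mathbb R$, the vectors $X:=\Theta y+s\mathbf 1$ and $Y:=\Theta^\top x+s'\mathbf 1$ satisfy*
$$|ss'|\le\alpha^\sharp\|X\|\|Y\| .$$

*Proof.* Each entry $(\Theta y)_i$ is zero or has the sign of $x_i$. Since the entries of $x$ sum to zero, some $i$ satisfies $sx_i\ge0$, and then $|X_i|\ge|s|$. Likewise $\|Y\|\ge|s'|$. This proves the inequality with constant $1$.

Now let $M=\mathbf 1\mathbf 1^\top$ and $m=n\ge15$. If $\Theta=0$, then $\|X\|\|Y\|=n|ss'|$ and we are done. Otherwise $x\ne0$, and by homogeneity we may assume that the entries of $\Theta$ sum to $1$. Write
$$\max_ix_i=\sigma\rho,\qquad \min_ix_i=-\sigma/\rho,\qquad\text{with }\sigma,\rho>0 .$$
Since $\sum_ix_i=0$, we have $1/(n-1)\le\rho^2\le n-1$. Therefore
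$$H:=(\rho+1/\rho)^2\le H_n:=\frac{n^2}{n-1}.$$

The inequalities $x_iy_j\le1$ give $-\rho/\sigma\le y_j\le1/(\sigma\rho)$. Summing $(\sigma\rho-x_i)(x_i+\sigma/\rho)\ge0$ over $i$ yields $\|x\|^2\le n\sigma^2$, which is the Bhatia–Davis inequality. In the same way, $\|y\|^2\le n/\sigma^2$.

On the support of $\Theta$, the pair $(x_i,y_j)$ equals $(\sigma\rho,1/(\sigma\rho))$ or $(-\sigma/\rho,-\rho/\sigma)$. Let $\ell_+$ and $\ell_-$ be the masses of $\Theta$ on these two kinds of pairs, so that $\ell_++\ell_-=1$. Define
$$\xi:=\ell_+/\rho-\ell_-\rho,\qquad \zeta:=\ell_+\rho-\ell_-/\rho,\qquad \xi':=\xi+n\sigma s,\qquad \zeta':=\zeta+ns'/\sigma .$$
Then
$$\langle X,x\rangle=\langle Y,y\rangle=1,\qquad \langle X,\mathbf 1\rangle=\xi'/\sigma,\qquad \langle Y,\mathbf 1\rangle=\sigma\zeta'.$$
Both $x$ and $y$ are orthogonal to $\mathbf 1$, so Bessel's inequality gives
$$\|X\|^2\ge\frac{1+\xi'^2}{n\sigma^2},\qquad\|Y\|^2\ge\frac{\sigma^2(1+\zeta'^2)}n.$$
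By Cauchy–Schwarz, $(\xi'-\xi)^2\le(1+\xi^2)(1+\xi'^2)$, and similarly for $\zeta$. Hence
$$n^2|ss'|=|\xi'-\xi|\,|\zeta'-\zeta|\le n\|X\|\|Y\|\sqrt{(1+\xi^2)(1+\zeta^2)} .$$

Finally, $\xi\zeta=1-\ell_+\ell_-H$ and $(\zeta-\xi)^2=H-4$. Thus
$$(1+\xi^2)(1+\zeta^2)=(2-\ell_+\ell_-H)^2+H-4\le\max\{H,H^2/16\}\le H_n^2/16 .$$
The first inequality follows from convexity in $\ell_+\ell_-\in[0,1/4]$. The second holds because $H_n\ge16$ for $n\ge15$. Since $H_n/(4n)=\alpha^\star$, the lemma follows. ∎

*Proof of Theorem 3.1.* We show that a sequence converging to $A$ eventually has no positive residuals. From then on the iteration is linear and has an unstable direction.

*Step 1: the null set.* As in [CLL26], we discard the initial points whose iterates meet a fixed null set. Let
$$P:=\{\sqrt n\,a+\sqrt m\,b=0\}\cup\bigcup_{i,j}\{c_{ij}=0\}.$$
Outside $P$, iteration $k$ applies one of the finitely many linear maps
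$$z\mapsto z-\alpha_k(\Lambda y,\Lambda^\top x),\qquad\Lambda\in\{\pm1\}^{m\times n}.$$
These maps are invertible because $\alpha_k\lambda<1$. Let $J$ be the union of the preimages of $P$ under all finite compositions of such maps, including the identity. A subgradient sequence with $z_0\notin J$ never meets $P$.

The set $J$ is a countable union of sets of the form $\{\phi_1=0\}$ or $\{\phi_1\phi_2=M_{ij}\}$, with $\phi_1,\phi_2$ nonzero linear forms. Each of these is Lebesgue null. None contains the support of $\mathbb P_R$, because that support spans $\mathbb R^{m+n}$ and $\phi_1$ vanishes somewhere on it. The support is a connected analytic manifold, so each set is also $\mathbb P_R$-null.

*Step 2: a decomposition.* Suppose that $z_0\notin J$ and $z_k\to z^*=(x^*,y^*)\in A$. Let $\Delta_k:=z_k-z^*$ and $E:=\{(i,j):c_{ij}(z^*)=0\}$. From now on $k$ is large. The multiplier $\theta_k$ in (4.1) is then supported on $E$ and has entries in $\{0,2\}$. Since $Sz^*=0$,
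$$\Delta_{k+1}=\Delta_k+\alpha_kS\Delta_k-\alpha_k\sum_{e\in E}\theta_{k,e}\nabla c_e(z_k).\tag{4.11}$$

For $e\in E$ we have $\langle z^*,\nabla c_e(z_k)\rangle\to2M_e>0$, while $\langle z^*,S\Delta_k\rangle=0$. So $\langle z^*,\Delta_k\rangle$ is nonincreasing; it plays the role of the monotone linear forms in [CLL26]. Summing its decrements gives
$$r_k:=\sum_{l\ge k}\alpha_l\|\theta_l\|_1=O(\|\Delta_k\|).\tag{4.12}$$
With $\Theta_k:=\sum_{l\ge k}\alpha_l\theta_l$, we may therefore define
$$\nu_k:=\sum_{l\ge k}\alpha_l\sum_{e\in E}\theta_{l,e}\nabla c_e(z_l)=(\Theta_ky^*,\Theta_k^\top x^*)+o(r_k).\tag{4.13}$$
Let $a_k,b_k$ be the values of $a,b$ at $z_k$. By (4.11), the increments of $\Delta_k-\nu_k$ are $\alpha_k(b_k\mathbf 1,a_k\mathbf 1)$. Since $\Delta_k-\nu_k\to0$, there are scalars $s_k,s_k'\to0$ with
$$\Delta_k=\nu_k+(s_k\mathbf 1,s'_k\mathbf 1),\qquad s_{k+1}=s_k+\alpha_kb_k,\qquad s'_{k+1}=s'_k+\alpha_ka_k .$$

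*Step 3: a decay rate.* Let $Q_k:=-s_ks'_k$. Lemma 4.5, together with (4.12) and (4.13), gives
$$Q_k\le\big(\alpha^\sharp/2+o(1)\big)\|\Delta_k\|^2 .\tag{4.14}$$
We also have $s_ka_k+s'_kb_k=\langle\Delta_k-\nu_k,\Delta_k\rangle$, and $\alpha_ka_kb_k=o(\|\Delta_k\|^2)$ because $\alpha_k\to0$. Hence
$$Q_{k+1}-Q_k=-(1+o(1))\,\alpha_k\|\Delta_k\|^2+\alpha_k\langle\nu_k,\Delta_k\rangle .\tag{4.15}$$
Fix a small $\epsilon>0$. We bound the last term in two cases.

- If $\theta_k=0$, then $c_e(z_k)<0$, so $\langle\nabla c_e(z^*),\Delta_k\rangle\le\|\Delta_k\|^2$ for all $e\in E$. By (4.12) and (4.13), $\langle\nu_k,\Delta_k\rangle\le o(\|\Delta_k\|^2)$.
- If $\theta_k\ne0$, then $\alpha_k\le r_k-r_{k+1}$, so $\alpha_kr_k^2\le r_k^3-r_{k+1}^3$. Since $\|\nu_k\|=O(r_k)$, Young's inequality gives a constant $C_\epsilon$ with
$$\alpha_k\langle\nu_k,\Delta_k\rangle\le\epsilon\alpha_k\|\Delta_k\|^2+C_\epsilon(r_k^3-r_{k+1}^3).$$

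Put $V_k:=Q_k+C_\epsilon r_k^3$. By (4.12), $r_k^3=o(\|\Delta_k\|^2)$. For large $k$, (4.14) and (4.15) now give
$$V_{k+1}\le V_k-(1-2\epsilon)\alpha_k\|\Delta_k\|^2,\qquad V_k\le(\alpha^\sharp/2+\epsilon)\|\Delta_k\|^2 .\tag{4.16}$$
In particular, $V_k$ decreases to $0$ and is nonnegative.

Choose $\alpha'$ with $\alpha^\sharp<\alpha'<\liminf k\alpha_k$. For small enough $\epsilon$, (4.16) implies $V_{k+1}\le(1-2\alpha_k/\alpha')V_k$. Thus $V_k=O(\exp(-2t_k/\alpha'))$. Given a large $K$, pick $k<K$ with $1\le t_K-t_k\le2$. Since $(r_l)$ is nonincreasing, (4.12) and (4.16) yield
$$r_K^2\le\sum_{l=k}^{K-1}\alpha_lr_l^2=O(V_k)=O\big(\exp(-2t_K/\alpha')\big).\tag{4.17}$$

*Step 4: the contradiction.* There is $\alpha''>\alpha'$ with $\alpha_k\ge\alpha''/k$ for large $k$. Then $t_k\ge\alpha''\log k-O(1)$, and so $\alpha_k\exp(t_k/\alpha')\to\infty$. By (4.17), $r_k=o(\alpha_k)$. But $\theta_k\ne0$ implies $r_k\ge2\alpha_k$, so $\theta_k=0$ for all large $k$. For these $k$,
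$$\sqrt n\,a_{k+1}+\sqrt m\,b_{k+1}=(1+\lambda\alpha_k)\big(\sqrt n\,a_k+\sqrt m\,b_k\big).$$
This quantity is nonzero because $z_k\notin P$, so it cannot tend to $0$. This contradicts $z_k\to z^*\in A$. ∎

## A Omitted proofs

### A.1 Proof of Corollary 2.5

Let $\operatorname{gap}(x)$ be the difference between the two largest values among $|x_1|,\dots,|x_n|$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The density of $|g_1|$ is decreasing, and by the usual Mills ratio bound its value at $t\ge0$ is at most $(1+t)\,\mathbb P(|g_1|\ge t)$. Conditioning on $\|\tilde g\|_\infty$, we find for $s>0$ that
$$\mathbb P(\operatorname{gap}(g)<s)\le n\,\mathbb P\big(\|\tilde g\|_\infty\le|g_1|<\|\tilde g\|_\infty+s\big)\le s\,(1+\mathbb E\|g\|_\infty)=O(s\sqrt{\log n}).$$
The vector $x=Rg/\|g\|$ is uniform on the sphere and independent of $\|g\|$, and $\mathbb P(\|g\|^2\le2n)\ge1/2$. Therefore
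$$\mathbb P\big(\operatorname{gap}(x)<15\|u\|_1\big)\le2\,\mathbb P\big(\operatorname{gap}(g)<15\|u\|_1\sqrt{2n}/R\big)\le\epsilon/2$$
for a suitable $C_0$.

So $(x,y)$ is peaked with $\mathbb P_R$-probability at least $1-\epsilon$. By symmetry, the $2n^2$ possible combinations of the peak position $(i,j)$ and the sign of $x_iy_j$ are equally likely. For each pair with $|u_i|=|v_j|$, apply Theorem 2.4 to the compact set of $(i,j)$-peaked points with $\|x\|=R$. Split each resulting open set according to the sign of $x_iy_ju_iv_j$, take unions, and use the smallest $\bar\alpha$. ∎

### A.2 Proof of Lemma 3.2

Let $B_k:=\|z_k\|^2$, $D_k:=\big|\|x_k\|^2-\|y_k\|^2\big|$ and $F:=\|M\|_1$. Expanding the update with (2.1) gives
$$D_{k+1}\le D_k+mn\,\alpha_k^2B_k,\qquad B_{k+1}\le(1+mn\,\alpha_k^2)B_k-4\alpha_k\,x_k^\top\Lambda_ky_k .$$
Moreover,
$$x_k^\top\Lambda_ky_k=f(z_k)+\langle\Lambda_k,M\rangle\ge\|x_k\|\|y_k\|-2F\ge\tfrac12(B_k-D_k)-2F .$$
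If $B_k\ge D_k+4F$, it follows that $B_{k+1}\le(1+mn\,\alpha_k^2)B_k$. Otherwise, $B_{k+1}\le D_k+12F+mn\,\alpha_k^2B_k$. In both cases, $\max\{B_k,D_k+12F\}$ grows by a factor of at most $1+mn\,\alpha_k^2$, which proves the bound. ∎

### A.3 Proof of Lemma 4.1

Let $z(T)\in U$ and $\delta\le1$. Let $\hat z$ be the piecewise linear curve with $\hat z(t_k)=z_k$. By the first inequality in (4.2), the iterates with $t_k\le T+1$ and their subgradients are bounded independently of $\delta$. Hence $\|\hat z(t)-z_k\|=O(\delta)$ for $t\in[t_k,t_{k+1}]\cap[0,T]$.

The second inequality in (4.2) gives $\langle g-g',z-z'\rangle\ge-\lambda\|z-z'\|^2$ whenever $g\in\partial f(z)$ and $g'\in\partial f(z')$. Applying this to $z_k$ and $z(t)$, we obtain
$$\frac d{dt}\|\hat z-z\|^2\le2\lambda\|\hat z-z\|^2+O(\delta)\qquad\text{almost everywhere on }[0,T].$$
Grönwall's inequality yields $\|\hat z(T)-z(T)\|=O(\sqrt\delta)$. For small $\delta$, the iterate with $t_k\le T<t_{k+1}$ therefore lies in $U$. ∎
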